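# Distributed primal–dual optimization under convex inequalities on time-varying graphs: a cubic law for the gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which vanishing gains make the plain distributed primal–dual subgradient flow solve convex programs over time-varying directed graphs. The graphs are balanced, with bounded weights and a strongly connected $\delta$-graph. Costs and constraints are convex and Lipschitz, the optimal set is nonempty and bounded, and the Lagrange multiplier is unique and lies below the caps used by the algorithm. Neither smoothness nor strict convexity is assumed. For a non-increasing gain $b$, we prove that the flow with gain $\theta b$ approaches the optimal set for almost every $\theta>0$, for each such network and problem, if and only if

$$\int_0^\infty b^2\,dt=\infty\qquad\text{and}\qquad\int_0^\infty b^3\,dt<\infty .$$

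Otherwise, some network and linear program defeat every $\theta$. In particular, the customary square-integrable gains fail, contrary to a theorem stated by Lu, Jing and Wang. The exceptional values of $\theta$ cannot be eliminated. For $b=(1+t)^{-\alpha}$ with $1/3<\alpha\le1/2$, their worst-case Hausdorff dimension is exactly $1/\alpha-2$.

**Keywords:** Multi-agent systems; Convex inequalities; Primal–dual dynamics; Time-varying graphs; Resonance.

## I. Introduction

Networks of agents are often required to agree on a decision that minimizes a sum of private costs under private constraints. The simplest algorithms add a local subgradient step with a vanishing gain $b$ to a consensus protocol [2], [3]. The standard requirements on the gain are $\int b=\infty$ and $\int b^2<\infty$.

Lu, Jing and Wang [1] used such gains to solve convex inequalities in continuous time over time-varying balanced digraphs. They then gave each agent a private multiplier, and stated that the resulting flow solves convex programs without strict convexity [1, Theorem 2]. Their flow is a distributed version of the Arrow–Hurwicz method [4]. It exchanges only primal states and uses no averaging or regularization.

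The centralized method converges under strict convexity–concavity [5], but oscillates on linear programs. Its limiting motions obey linear equations [6], [7]. Known remedies include augmentation and auxiliary variables [6]–[9]. On time-varying digraphs, one can instead use running averages [10] or a different algorithm [11]. None of these results says when the states of the unmodified flow converge on a time-varying network.

In this paper we answer that question for Lipschitz programs with a bounded optimal set and a unique multiplier. Theorem 2 of [1] turns out to be false, and the correct integrability conditions are one power higher than the standard ones.

The mechanism is as follows. Disagreement between agents damps the oscillations at a rate of order $b^2$, so $\int b^2=\infty$ is needed. A changing graph excites the oscillations at the same order, and for every gain some network does so in resonance. However, while one unit of damping accumulates, a network can strongly excite only a set of frequencies of measure $O(b)$. These measures add up to $\int b^3$. When that integral is finite, multiplying the gain by one random constant avoids resonance.

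The linear structure of limiting motions goes back to [6], [12]. Our corrected Lyapunov function follows the perturbed test function idea of [13], and one lower bound uses the mass transference principle [14].

Section II sets up the problem. Section III states and proves the cubic law. Section IV treats the exceptional set and prescribed networks. Section V gives examples, and Section VI concludes.

**Notation:** Let $J=\mathbf 1\mathbf 1^T/n$ and $\Pi=I-J$. Matrices of order $n$ act blockwise on stacked vectors. The $j$th unit vector is $\mathbf e_j$, and $\mathrm i=\sqrt{-1}$. For a convex set $K$, $\sigma_K$ is its support function, $N_K$ its normal cone and $\operatorname{ri}K$ its relative interior. $\mathcal H^d$ is $d$-dimensional Hausdorff measure. The letter $C$ denotes constants independent of time.

## II. Problem formulation

### A. Communication graph

There are $n\ge2$ agents with measurable weights $a_{ij}(t)\ge0$ and Laplacian $L(t)$. Given $\delta,T>0$, the $\delta$-graph consists of the edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\delta$ for all $t\ge0$.

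**Assumption 1.** The weights are bounded and balanced, that is, $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$. For some $\delta,T$, the $\delta$-graph is strongly connected.

Let $\Phi(t,s)$ be the transition matrix of $\dot p=-Lp$. By [1, Lemma 3], there is $\kappa>0$ with

$$\|\Phi(t,s)-J\|\le Ce^{-\kappa(t-s)},\qquad t\ge s.\tag{1}$$

Balance and the Cauchy–Schwarz inequality give

$$\langle p,Lp\rangle=\tfrac12\sum_{i,j}a_{ij}|p_i-p_j|^2,\qquad |Lp|^2\le C\langle p,Lp\rangle.\tag{2}$$

We also use the bounded matrix $R(t)=\int_0^t(\Phi(t,s)-J)\,ds$.

### B. Convex programs

Agent $i$ knows $f_i,g_i:\mathbb R^m\to\mathbb R$ and a cap $\bar z_i>0$. The problem is

$$\min\ \sum_if_i(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,n.\tag{3}$$

Denote its value by $f^*$ and its optimal set by $X^*$. Put $F_i(x,z_i)=f_i(x)+z_ig_i(x)$, $F=\sum_iF_i$ and $\Omega=\prod_i[0,\bar z_i]$. A *multiplier* is a vector $z\ge0$ with $\inf_xF(x,z)=f^*$.

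**Assumption 2.** All $f_i,g_i$ are convex and Lipschitz. The set $X^*$ is nonempty and bounded. There is exactly one multiplier $z^*$, and $z_i^*<\bar z_i$ for all $i$.

Multipliers are the negative subgradients of the optimal value with respect to the right-hand sides of the constraints. Uniqueness therefore holds for almost every strictly feasible right-hand side. Example 3 shows that it cannot simply be dropped.

### C. The multi-agent system

The algorithm of [1, Section IV] is

$$\begin{aligned}\dot x_i&=\sum_ja_{ij}(t)(x_j-x_i)-b(t)v_i,\qquad v_i=\phi_i+z_i\gamma_i,\\ \dot z_i&=b(t)\big(g_i(x_i)-\nu_i\big),\qquad z(0)\in\Omega .\end{aligned}\tag{4}$$

Here $\phi_i\in\partial f_i(x_i)$ and $\gamma_i\in\partial g_i(x_i)$ are measurable selections. The term $\nu_i$ equals $g_i(x_i)$ if this velocity points out of $[0,\bar z_i]$ at $z_i$, and is zero otherwise. Thus $\nu\in N_\Omega(z)$. Global absolutely continuous trajectories exist by the theory of monotone inclusions [15].

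**Assumption 3.** The gain $b$ is positive, non-increasing and locally absolutely continuous, with $b(t)\to0$ and $\int_0^\infty b=\infty$.

From now on, *network*, *problem* and *gain* refer to objects satisfying Assumptions 1, 2 and 3. The dimension $m$ is arbitrary.

**Definition 1.** A gain *solves* a problem on a network if every trajectory satisfies $x_i-x_j\to0$ and $\operatorname{dist}(x_i,X^*)\to0$ for all $i,j$, and $z\to z^*$. Given $b$, the *failure set* $\mathcal F$ consists of those $\theta>0$ for which $\theta b$ does not solve the problem on the network.

## III. Main result

**Theorem 1.** Let $b$ be a gain.

1. If $\int b^2=\infty$ and $\int b^3<\infty$, then $\mathcal F$ has Lebesgue measure zero for every network and every problem.
2. If $\int b^2<\infty$, there is a linear program with $\mathcal F=(0,\infty)$ on every network.
3. If $\int b^3=\infty$, there are a network and a linear program with $\mathcal F=(0,\infty)$.

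In statements 2 and 3, the primal states themselves fail to approach the optimum.

We prepare the proof with seven lemmas. Put $\tau(t)=\int_0^tb$. Stack the states in $\mathbf x$, let $\bar x$ be their average, and let $\tilde{\mathbf x}=\Pi\mathbf x$. On pairs $(x,z)$ we use the inner product $n\langle x,x'\rangle+\langle z,z'\rangle$, with norm $\|\cdot\|$. Then $\xi=(\bar x,z)$ satisfies

$$\dot\xi=-by,\qquad y=\Big(\tfrac1n\sum_iv_i,\ (\nu_i-g_i(x_i))_i\Big).$$

The saddle operator

$$\mathcal M(x,z)=\tfrac1n\partial_xF(x,z)\times\big(N_\Omega(z)-g(x)\big),\qquad z\in\Omega,$$

is maximal monotone [16, Corollary 37.5.2]. The function $P(x)=\max_{z\in\Omega}F(x,z)$ satisfies $P\ge F(\cdot,z^*)+\sum_i(\bar z_i-z_i^*)\max(g_i,0)$. Hence its set of minimizers is $X^*$, it is coercive, and the zeros of $\mathcal M$ form the set $X^*\times\{z^*\}$.

**Lemma 1.** Every trajectory is bounded, and $|\tilde{\mathbf x}|\le C(b+\rho)$ for an integrable function $\rho\to0$. For all $y'\in\mathcal M(\xi')$,

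$$\langle\xi-\xi',y-y'\rangle\ge-C|\tilde{\mathbf x}|.\tag{5}$$

*Proof.* The $v_i$ are bounded, and

$$\tilde{\mathbf x}(t)=(\Phi(t,0)-J)\mathbf x(0)-\int_0^t(\Phi(t,r)-J)b(r)v(r)\,dr.\tag{6}$$

By (1), the bound on $\tilde{\mathbf x}$ holds with

$$\rho(t)=e^{-\kappa t}+\int_0^te^{-\kappa u}\big(b(t-u)-b(t)\big)\,du .$$

This tends to zero. It is integrable because $\int_u^\infty(b(t-u)-b(t))\,dt\le ub(0)$.

For $\xi'=(x',z')\in\mathbb R^m\times\Omega$, the subgradient and normal cone inequalities give

$$\langle\xi-\xi',y\rangle\ge F(\bar x,z')-F(x',z)-C|\tilde{\mathbf x}|.\tag{7}$$

They also give $\langle\xi'-\xi,y'\rangle\ge F(x',z)-F(\bar x,z')$. Adding the two proves (5).

Now let $\tau(t)-\tau(s)=1$. The average $\bar x$ moves by at most $C$ on $[s,t]$. Apply (7) with a fixed $x'\in X^*$ and with $z'$ maximizing $F(\bar x(s),\cdot)$ over $\Omega$. Integration gives

$$\tfrac n2|\bar x(t)-x'|^2\le\tfrac n2|\bar x(s)-x'|^2+C-P(\bar x(s)).$$

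Since $P$ is coercive, $\bar x$ is bounded. ∎

Whenever $\int b^2=\infty$, we use the following terms. An interval $[s,t]$ is *short* if $\int_s^tb^2\le1$. The *windows* are $W_k=[t_k,t_{k+1}]$, where $\int_0^{t_k}b^2=k$. A function $h$ is *negligible* if

$$\sup_{t:\,[s,t]\text{ short}}\Big|\int_s^tb^2h\Big|\to0\qquad(s\to\infty).$$

Replacing $b$ by $\theta b$ does not change this property. We use three rules, of which the first two follow by integration by parts.

- **(N1)** If $\psi$ is bounded and locally absolutely continuous, then $|\int_s^tb\dot\psi|\le2b(s)\sup|\psi|$. So $\dot\psi/b$ is negligible. In particular, $e^{\mathrm i\omega\tau}$ is negligible for $\omega\ne0$.
- **(N2)** If $h$ is negligible and $c$ is bounded, with uniformly bounded variation on short intervals, then $ch$ is negligible.
- **(N3)** If $|h|\le o(1)+C\rho/b$ with $\rho$ integrable, then $h$ is negligible.

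Let $\mathcal W$ be the closed set of tuples $w=(x,z,\phi,\gamma,\nu)$ with $z\in\Omega$, $\phi_i\in\partial f_i(x)$, $\gamma_i\in\partial g_i(x)$ and $\nu\in N_\Omega(z)$. Regard $v_i$, $\xi=(x,z)$ and $y\in\mathcal M(\xi)$ as continuous functions of $w$. Call a compactly supported probability measure $\mu$ on $\mathcal W$ *stationary* if

$$\int D\psi(\xi)\,y\;d\mu=0\qquad\text{for every }\psi\in C^1.\tag{8}$$

This notion depends only on the problem. The point mass at a Karush–Kuhn–Tucker tuple is stationary.

Along a trajectory, put $w(t)=(\bar x,z,\phi,\gamma,\nu)$. This function is bounded, and its limit points lie in $\mathcal W$. The images under $w$ of the measures $b^2dt$ on the windows $W_k$ have weakly convergent subsequences. By (N1), every such *limit measure* is stationary. This yields a fourth rule.

- **(N4)** If $q\ge0$ is continuous and vanishes on the support of every stationary measure, then $q(w(t))$ is negligible.

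We will also use two facts of convex geometry. The barycenter of a compactly supported probability measure lies in the relative interior of the convex hull of its support. A face that meets the relative interior of a convex subset contains that subset [16, Theorem 18.1].

**Lemma 2.** There are compact convex sets $A_i,B_i$, depending only on the problem, with the following properties.

1. The sets $K_i=A_i+z_i^*B_i$ satisfy $0\in\operatorname{ri}\sum_iK_i$, and $K_i\subset\partial_xF_i(x^*,z_i^*)$ for all $x^*\in X^*$.
2. On the support of every stationary $\mu$, we have $\phi_i\in A_i$, $z_i\gamma_i\in z_iB_i$ and $F(x,z^*)=f^*$.
3. Let $\mu$ be stationary, and let $\chi_i$ be continuous and positive on its support. If $\int\chi_i\,d\mu=1$ for all $i$ and $\sum_i\int\chi_iv_i\,d\mu=0$, then $\int\chi_iz_i\,d\mu=z_i^*$ for all $i$. In particular, $\int z\,d\mu=z^*$.

*Proof.* Fix $x^\circ\in\operatorname{ri}X^*$ and put $\xi^\circ=(x^\circ,z^*)$. Define

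$$D_i^f=f_i(x^\circ)-f_i(x)-\langle\phi_i,x^\circ-x\rangle,$$

and define $D_i^g$ likewise. On $\mathcal W$,

$$\langle\xi-\xi^\circ,y\rangle=\sum_i(D_i^f+z_iD_i^g)+[F(x,z^*)-f^*]-\sum_iz_ig_i(x^\circ)+\langle z-z^*,\nu\rangle .$$

Each term on the right is nonnegative, and the left side integrates to zero by (8). So on the support of $\mu$,

$$\phi_i\in\partial f_i(x^\circ),\quad z_i\gamma_i\in z_i\partial g_i(x^\circ),\quad z_ig_i(x^\circ)=0,\quad F(x,z^*)=f^*.$$

In statement 3, put $\hat z_i=\int\chi_iz_i\,d\mu$. Then $\int\chi_iv_i\,d\mu\in\partial_xF_i(x^\circ,\hat z_i)$ and $\hat z_ig_i(x^\circ)=0$. Hence $\hat z$ is a multiplier, and $\hat z=z^*$. The choice $\chi_i=1$ is allowed because (8) gives $\int y\,d\mu=0$.

Let $\mathcal I=\{i:z_i^*>0\}$. For $i\notin\mathcal I$, we have $z_i=0$ on every support, and we put $B_i=\{0\}$. Let $\mathcal Y$ be the nonempty convex set of families $\phi_i\in\partial f_i(x^\circ)$ (all $i$) and $\gamma_i\in\partial g_i(x^\circ)$ ($i\in\mathcal I$) satisfying

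$$\sum_i\phi_i+\sum_{i\in\mathcal I}z_i^*\gamma_i=0 .$$

Choose a point of $\operatorname{ri}\mathcal Y$. Let $A_i$ and $B_i$ be the faces of these subdifferentials that contain its components in their relative interiors. Then $0\in\operatorname{ri}\sum_iK_i$, and the product of these faces contains $\mathcal Y$.

The barycenters $\int\phi_i\,d\mu$ and $\int\gamma_i(z_i/z_i^*)\,d\mu$ form a point of $\mathcal Y$. The corresponding probability measures are therefore carried by $A_i$ and $B_i$. This proves statement 2.

Finally, $F(\cdot,z^*)$ is constant on $X^*$, so all $f_i$, and the $g_i$ with $i\in\mathcal I$, are affine there. Their subgradients at the relative interior point $x^\circ$ are thus subgradients throughout $X^*$. This completes statement 1. ∎

**Lemma 3.** There is a finite set $\Lambda\subset(0,\infty)$, depending only on the problem, with the following property. Suppose that $\int b^2=\infty$, that $h$ is real, bounded and measurable, and that $he^{\mathrm i\omega\tau}$ is negligible for every $\omega\in\Lambda$. Then $h\,(z-z^*)$ is negligible along every trajectory.

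*Proof.* Let $\Gamma$ be the set of all pairs $(\xi,y)$ arising from supports of stationary measures. By averaging finitely many of these measures, choose a stationary $\mu$ whose own set of pairs $\Gamma_0$ has the same affine hull as $\Gamma$.

By (8), $\iint\langle\xi-\xi',y-y'\rangle\,d\mu\,d\mu=0$. The integrand is nonnegative, so it vanishes on $\Gamma_0\times\Gamma_0$. For any convex combination $(\xi,y)=\sum_k\lambda_k(\xi_k,y_k)$ of points of $\Gamma_0$, and any pair $(\xi',y')$, it follows that

$$\langle\xi-\xi',y-y'\rangle=\sum_k\lambda_k\langle\xi_k-\xi',y_k-y'\rangle .$$

By maximality, $\operatorname{conv}\Gamma_0$ lies in the graph of $\mathcal M$. The identity also shows that the pairing vanishes for any two points of $\operatorname{conv}\Gamma_0$.

The barycenter has the form $(\xi^*,0)$ and lies in $\operatorname{ri}\operatorname{conv}\Gamma_0$. Hence $\xi^*\in X^*\times\{z^*\}$. Moreover, $N=\operatorname{aff}\Gamma-(\xi^*,0)$ is a subspace in which each pair has orthogonal components. Let $D$ be its projection onto the first factor, and define

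$$(\Sigma k,Qk)=\int\langle k,\xi-\xi^*\rangle\,(\xi-\xi^*,y)\,d\mu\ \in N .$$

The operator $\Sigma$ is invertible on $D$. By (8) with quadratic $\psi$, the operator $Q$ is skew. It vanishes on $D^\perp$, so it maps into $D$.

Thus $S=Q\Sigma^{-1}$ acts on $D$ and satisfies $(k,Sk)\in N$. Consequently $S$ is skew, and for some $r>0$,

$$Sk\in\mathcal M(\xi^*+k)\qquad(k\in D,\ \|k\|\le r).\tag{9}$$

Write $D=E\oplus\ker S$ orthogonally, and let $\pm\mathrm i\omega$, $\omega\in\Lambda$, be the eigenvalues of $S$ on $E$. Let $P_E$ be the orthogonal projection onto $E$, and put $\eta=P_E(\xi-\xi^*)$.

By (9), vectors in $\ker S$ have zero $z$-component. So $z-z^*$ equals the $z$-component of $\eta$ on every stationary support. By (N4), it suffices to show that $h\eta$ is negligible.

Apply (5) to the points $(\xi^*\pm k,\pm Sk)$ with $k\in E$ and $\|k\|=r$. This gives

$$r\,\|P_Ey-S\eta\|\le\langle\xi-\xi^*,y\rangle+C|\tilde{\mathbf x}| .$$

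Therefore $c=e^{\tau S}\eta$ satisfies

$$r\|\dot c\|\le-\tfrac{d}{dt}\tfrac12\|\xi-\xi^*\|^2+Cb|\tilde{\mathbf x}| .$$

By Lemma 1, $c$ is bounded and has uniformly bounded variation on short intervals. The entries of $\eta=e^{-\tau S}c$ are sums of terms $e^{\pm\mathrm i\omega\tau}$ multiplied by linear functions of $c$. Rule (N2) finishes the proof. ∎

Next we describe the response of the network to the agents' conflicting subgradients at the optimum. Consider the *corrector equation*

$$\dot U=-L(t)U-v^*,\qquad v_i^*\in K_i,\qquad\langle U_i,v_i^*\rangle=\sigma_{K_i}(U_i).\tag{10}$$

It does not involve the gain. It is an upper semicontinuous inclusion with compact convex values and linear growth, so it has a global solution with $U(0)=0$.

This solution is bounded. Indeed, $\Pi U$ is bounded by (1). The average $\bar U$ remains in the span of $K=\sum_iK_i$. On that span, $\sigma_K(u)\ge r_0|u|$ for some $r_0>0$, since $0\in\operatorname{ri}K$. Hence

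$$\tfrac n2\tfrac d{dt}|\bar U|^2=-\sum_i\langle\bar U,v_i^*\rangle\le C-\sigma_K(\bar U)\le C-r_0|\bar U| .$$

For a bounded solution of (10), let $\mathbf h(t)$ collect the entries of $v^*(t)$ and the numbers $\sigma_{B_i}(U_i(t))$.

**Lemma 4.** If $\int b^2=\infty$ and $\mathbf he^{\mathrm i\omega\tau}$ is negligible for every $\omega\in\Lambda$, then $b$ solves the problem.

*Proof.* Put $p=\mathbf x-bU$, so that

$$\dot p=-Lp-b(v-v^*)-\dot bU.\tag{11}$$

For $x^*\in X^*$, let $V_{x^*}=\frac12\sum_i|p_i-x^*|^2+\frac12|z-z^*|^2$, and let $V=\min_{x^*\in X^*}V_{x^*}$. Adding the subgradient inequalities for $v_i$ and $v_i^*$ gives

$$\langle x_i-x^*,v_i-v_i^*\rangle\ge(z_i-z_i^*)\big(g_i(x_i)-g_i(x^*)\big).$$

Also $(z_i-z_i^*)g_i(x^*)\le0$ and $(z_i-z_i^*)\nu_i\ge0$. Hence, uniformly in $x^*$,

$$\dot V_{x^*}\le-\langle p,Lp\rangle+b^2\langle U,v-v^*\rangle+C|\dot b| .$$

Since $\langle U_i,v_i^*\rangle=\sigma_{A_i}(U_i)+z_i^*\sigma_{B_i}(U_i)$, we have

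$$\langle U,v-v^*\rangle\le\sum_i(z_i-z_i^*)\sigma_{B_i}(U_i)+C\sum_i\big[\operatorname{dist}(\phi_i,A_i)+\operatorname{dist}(z_i\gamma_i,z_iB_i)\big].$$

The first sum is negligible by Lemma 3, and the second by Lemma 2 and (N4). Thus, uniformly over short intervals $[s,t]$,

$$V(t)+\int_s^t\langle p,Lp\rangle\le V(s)+o(1)\qquad(s\to\infty).\tag{12}$$

We claim that for each $\varepsilon>0$ there is $c>0$ such that, for all large $k$,

$$V(t_{k+1})\ge\varepsilon\quad\Longrightarrow\quad V(t_{k+1})\le V(t_k)-c .$$

Backward induction then gives $V(t_k)<\varepsilon$ for all large $k$. By (12), $V\to0$, which proves the lemma.

Suppose that the claim fails. By (12), there is a subsequence of windows on which $V\ge\varepsilon-o(1)$ and $\int_{W_k}\langle p,Lp\rangle\to0$. Let $\mu$ be a limit measure along it. Then

$$\int\tfrac12\operatorname{dist}^2\big(\xi,X^*\times\{z^*\}\big)\,d\mu\ge\varepsilon.\tag{13}$$

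Fix $j$ and put $\zeta=z_j-z_j^*$. Multiplying (11) by $b\zeta\Pi$ gives

$$\int_{W_k}b^2\zeta\,\Pi(v-v^*)=-\int_{W_k}b\zeta\,\Pi\dot p-\int_{W_k}b\zeta Lp-\int_{W_k}b\dot b\,\zeta\,\Pi U .$$

All three terms on the right tend to zero. For the first, integrate by parts: $\Pi p\to0$, and $b\zeta$ has uniformly bounded variation on windows. For the second, use (2) and the Cauchy–Schwarz inequality. The third is $O(b(t_k)^2)$.

By Lemma 3, $\zeta v^*$ is negligible. It follows that $\int\zeta v_i\,d\mu$ is the same for all $i$.

Choose $l\ne j$ and a small $\epsilon_0>0$. Take $\chi_j=1+\epsilon_0\zeta$, $\chi_l=1-\epsilon_0\zeta$, and $\chi_i=1$ otherwise. These weights satisfy the hypotheses of Lemma 2(3). Its conclusion for agent $j$ reads $\int\zeta^2d\mu=0$. As $j$ was arbitrary, $z=z^*$ on the support of $\mu$.

Now use (8) with $\psi=\chi(x)(z_j-z_j^*)$, where $\chi\ge0$ is any $C^1$ function. We obtain $\int\chi g_j\,d\mu=\int\chi\nu_j\,d\mu$. At $z=z^*$ we have $\nu_j\le0$, with equality if $z_j^*>0$. So $x$ is feasible and satisfies complementary slackness on the support. Since $F(x,z^*)=f^*$ there, $x\in X^*$. This contradicts (13). ∎

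**Lemma 5.** Suppose $\int b^2=\infty$ and $\int b^{2+d}<\infty$, where $0<d\le1$. For bounded measurable $h$, the set of $\lambda$ for which $he^{\mathrm i\lambda\tau}$ is not negligible has $\mathcal H^d$ measure zero.

*Proof.* Assume $|h|\le1$. Fix an integer $M\ge1$ and define $s_k$ by $\int_0^{s_k}b^2=k/M$. Put

$$\beta_k=b(s_k),\qquad G_k(\lambda)=\int_{s_k}^{s_{k+1}}b^2he^{\mathrm i\lambda\tau}\,dt .$$

Monotonicity gives $\sum_{k\ge1}\beta_k^d\le M\int b^{2+d}<\infty$.

A short interval consists of at most $M$ of these pieces and two remainders, each contributing at most $1/M$. So it suffices to show, for each $M$, that $G_k(\lambda)\to0$ outside an $\mathcal H^d$-null set.

Write $G_k=\sum_{r\ge0}G_{k,r}$, where $G_{k,r}$ is the integral over the subinterval on which $\beta/2<b\le\beta$, with $\beta=2^{-r}\beta_k$. This subinterval has length at most $2/\beta$ in the variable $\tau$. Hence $|G_{k,r}|$ is $(2/\beta)$-Lipschitz. Plancherel's theorem in $\tau$ gives

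$$\int_{\mathbb R}|G_{k,r}|^2d\lambda\le2\pi\beta .$$

Let $0<\varepsilon\le1$. Within distance $\varepsilon\beta/4$ of a point where $|G_{k,r}|>\varepsilon$, the modulus exceeds $\varepsilon/2$. An $(\varepsilon\beta/2)$-separated set of such points therefore has at most $16\pi\varepsilon^{-3}$ elements. So $\{|G_{k,r}|>\varepsilon\}$ is covered by that many intervals of length at most $\beta$.

If $|G_k|>\varepsilon$, then $|G_{k,r}|>\varepsilon/(2(r+1)^2)$ for some $r$. Thus $\{|G_k|>\varepsilon\}$ has a cover by intervals of length at most $\beta_k$ whose lengths, raised to the power $d$, sum to at most

$$C\varepsilon^{-3}\sum_{r\ge0}(r+1)^6\,2^{-rd}\beta_k^d=C'\varepsilon^{-3}\beta_k^d .$$

This is summable in $k$. The points lying in infinitely many of these sets therefore form an $\mathcal H^d$-null set. Take the union over rational $\varepsilon$. ∎

For the negative results, fix an agent $j$, a vector $c\perp\mathbf 1$ and $\omega>0$. With $a=\sqrt n\,\omega$, let $\mathcal T(j,c,\omega)$ be the linear program in one variable given by

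$$f_j=(c_j+a)x,\quad g_j=-ax,\qquad f_i=c_ix,\quad g_i=-1\quad(i\ne j),$$

with all caps equal to $2$. It satisfies Assumption 2, with $X^*=\{0\}$ and $z^*=\mathbf e_j$. Put $\zeta=z_j-1$. Then

$$\dot{\mathbf x}=-L\mathbf x-b(c-a\zeta\mathbf e_j),\qquad\dot\zeta=-abx_j,\tag{14}$$

where the second equation holds while $|\zeta|<1$.

**Lemma 6.** On any network, the following hold.

1. If $\int b^2<\infty$, some trajectory for $\mathcal T(j,0,\omega)$ has $\mathbf x\not\to0$.
2. If $\int b^2=\infty$ and some trajectory for $\mathcal T(j,c,\omega)$ has $\mathbf x\to0$, then $[Rc]_je^{\mathrm i\omega\tau}$ is negligible.

*Proof.* First, $\mathbf x\to0$ implies $\zeta\to0$. This is because $d\bar x/d\tau=a\zeta/n$ and $|d\zeta/d\tau|\le a|x_j|\to0$.

For statement 1, regard (14) with $c=0$ as a linear system. Its energy $|\mathbf x|^2+\zeta^2$ has derivative $-2\langle\tilde{\mathbf x},L\tilde{\mathbf x}\rangle\le0$. Start it at time $s$ from $\mathbf x=0$, $\zeta=1$. Then $|\zeta|\le1$, and (1) with Young's convolution inequality gives

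$$\int_s^\infty|\tilde{\mathbf x}|^2\le C\int_s^\infty b^2,$$

with $C$ independent of $s$. For large $s$, the energy therefore has a positive limit.

Extend this solution back to time zero, and scale it so that its initial energy is less than one. Then $|\zeta|<1$ throughout, so it gives a trajectory of (4). It does not tend to zero, and hence neither does $\mathbf x$.

For statement 2, both equations in (14) hold for large $t$. The function $\psi=e^{\mathrm i\omega\tau}(\zeta-\mathrm i\sqrt n\,\bar x)$ tends to zero and satisfies

$$\dot\psi=-ab\,\tilde x_je^{\mathrm i\omega\tau}.$$

So $\tilde x_je^{\mathrm i\omega\tau}/b$ is negligible. Since $v\to c$, equation (6) gives $|\tilde{\mathbf x}+bRc|\le C\rho+o(b)$. Now apply (N3). ∎

**Lemma 7.** Suppose $\int b^2=\infty$, and put $r_k=b(t_{k+1})/2$. Let the real numbers $\lambda_k$ satisfy $|\lambda_k|b(t_k)\le1/2$. There is a network with the following property. If $\theta>0$ and $|\theta-\lambda_k|\le r_k$ for infinitely many $k$, then no trajectory for $\mathcal T(1,\mathbf e_1-\mathbf e_2,1)$ with gain $\theta b$ has $\mathbf x\to0$.

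*Proof.* Let $\vartheta$ be continuous, with $\dot\vartheta=\lambda_kb$ on $W_k$. Put

$$\varrho=2+\cos\vartheta,\qquad\ell=\frac{1-\dot\varrho}{\varrho}\in\Big[\frac16,\frac32\Big].$$

Take the complete graph with all weights equal to $\ell(t)/n$. Then $L=\ell\Pi$ and $R=\varrho_0\Pi$, where $\dot\varrho_0=1-\ell\varrho_0$. Since $\varrho$ solves the same equation, $\varrho_0-\varrho\to0$.

By Lemma 6(2), it suffices to show that

$$\varrho e^{\mathrm i\theta\tau}=2e^{\mathrm i\theta\tau}+\tfrac12e^{\mathrm i(\theta\tau+\vartheta)}+\tfrac12e^{\mathrm i(\theta\tau-\vartheta)}$$

is not negligible. Integrate against $b^2dt$ over the windows with $|\theta-\lambda_k|\le r_k$. Along these windows $\lambda_k\to\theta$, so the first two terms contribute $O(b(t_k))$ by the estimate in (N1).

The window $W_k$ has $\tau$-length at most $1/b(t_{k+1})$. The phase $\theta\tau-\vartheta$ therefore varies by at most $1/2$ on it. The third term thus contributes at least $\frac12\cos\frac12$ in modulus. ∎

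*Proof of Theorem 1.*

**Part 1.** The signal $\mathbf h$ and the finite set $\Lambda$ do not depend on the gain. Replacing $b$ by $\theta b$ replaces $\tau$ by $\theta\tau$. Lemma 4 gives

$$\mathcal F\subset\bigcup_{\omega\in\Lambda}\{\theta>0:\ \mathbf he^{\mathrm i\omega\theta\tau}\text{ is not negligible}\}.\tag{15}$$

This set is null by Lemma 5 with $d=1$.

**Part 2.** Apply Lemma 6(1) to each gain $\theta b$.

**Part 3.** More generally, suppose $\int b^{2+d}=\infty$ for some $0<d\le1$. Then $\int b^2=\infty$. Moreover $\sum_kr_k^d=\infty$, because $\int b^{2+d}\le\sum_kb(t_k)^d$.

Choose the $\lambda_k$ in stages $M=1,2,\dots$. In stage $M$, put $\lambda_k=0$ until $b(t_k)\le1/(2M)$. Then use finitely many further centers $\lambda_k\in[-M,M]$ so that the open intervals of radii $r_k^d$ cover $[-M,M]$. This is possible because the series diverges. We obtain $|\lambda_k|b(t_k)\le1/2$, and

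$$\text{every real }\theta\text{ satisfies }|\theta-\lambda_k|<r_k^d\text{ for infinitely many }k.\tag{16}$$

For $d=1$, Lemma 7 gives $\mathcal F=(0,\infty)$. ∎

**Remark 1.** Under statement 1, the agents may draw one common $\theta$ from any distribution with a density. The problem is then solved with probability one, provided that the network and the problem are independent of the draw.

**Remark 2.** The program $\mathcal T(j,0,\omega)$ satisfies all hypotheses of [1, Theorem 2], including Slater's condition. Statement 2 therefore disproves that theorem. Its proof infers optimality from the vanishing of two Lagrangian gaps. Here both gaps vanish along oscillating trajectories with $z_i=0$ for $i\ne j$. The feasibility result [1, Theorem 1] is unaffected.

## IV. Exceptional scales and prescribed networks

We first determine how large the failure set can be.

**Theorem 2.** Let $b$ be a gain with $\int b^2=\infty$, and let $0<d<1$.

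1. If $\int b^{2+d}<\infty$, then $\mathcal H^d(\mathcal F)=0$ for every network and problem.
2. If $\int b^{2+d}=\infty$, there are a network and a linear program for which $\mathcal F$ has infinite $\mathcal H^d$ measure in every open subinterval of $(0,\infty)$.
3. Any prescribed $\theta>0$ belongs to $\mathcal F$ for some network and linear program.

*Proof.* Statement 1 follows from (15) and Lemma 5.

For statement 2 we use the mass transference principle [14, Theorem 2], in the following form. Suppose $r_k\to0$, and almost every real number lies in infinitely many intervals with centers $\lambda_k$ and radii $r_k^d$. Then the points lying in infinitely many intervals with the same centers and radii $r_k$ form a set of infinite $\mathcal H^d$ measure in every open interval. Combine this with (16) and Lemma 7.

For statement 3, apply Lemma 7 with $\lambda_k=\theta$ for all large $k$. ∎

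Together with Theorem 1(2), statement 3 shows that no single gain solves all problems on all networks. On a given network, there is an exact test.

**Theorem 3.** Fix a network and a gain $b$.

1. The gain solves every problem with differentiable $f_i,g_i$ if and only if $\int b^2=\infty$ and $R\,e^{\mathrm i\omega\tau}$ is negligible for every $\omega>0$.
2. If the weights are periodic, the gain solves every problem, differentiable or not, if and only if $\int b^2=\infty$.

*Proof.* Necessity follows from Lemma 6, since $j$, $c\perp\mathbf 1$ and $\omega$ are arbitrary and $R\mathbf 1=0$.

For differentiable data, the sets $A_i$ and $B_i$ are single points. Then $v^*$ is constant with $\sum_iv_i^*=0$, and $U=-Rv^*$ solves (10). So $\mathbf h$ is an affine function of $R$. Rule (N1) and Lemma 4 prove statement 1.

Now let the weights be periodic. By (2) and the monotonicity of $\partial\sigma_{K_i}$, the period map of (10) is nonexpansive. It has a bounded orbit, and hence a fixed point [17]. We may therefore take $U$, $v^*$ and $\mathbf h$ periodic.

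Write $\mathbf h=\bar{\mathbf h}+\dot H$, with $\bar{\mathbf h}$ constant and $H$ bounded. On short intervals, integration by parts gives

$$\Big|\int_s^tb^2\dot He^{\mathrm i\omega\tau}\Big|\le Cb(s)^2+C\omega\int_s^tb^3\le C'b(s).$$

With (N1), this shows that $\mathbf he^{\mathrm i\omega\tau}$ is negligible. Lemma 4 applies. ∎

## V. Examples

**Example 1.** For $b(t)=(1+t)^{-\alpha}$ with $0<\alpha\le1$, Theorems 1 and 2 give the following classification.

| Exponent | Failure set in the worst case over networks and problems |
|---|---|
| $0<\alpha\le1/3$ | All of $(0,\infty)$ |
| $1/3<\alpha<1/2$ | Lebesgue null, of Hausdorff dimension exactly $1/\alpha-2$ |
| $\alpha=1/2$ | Nonempty, of Hausdorff dimension zero |
| $1/2<\alpha\le1$ | All of $(0,\infty)$, on every network |

Thus $1/\sqrt{1+t}$ has the smallest worst-case dimension among the power gains.

**Example 2.** Take two agents joined by an undirected edge of weight one, with $f_1=x$, $g_1=-x$, $f_2=0$ and $g_2=-1$. With $b$ frozen, the characteristic polynomial of (14) is $s^3+2s^2+b^2s+b^2$. Its slow roots are

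$$s=\pm\frac{\mathrm ib}{\sqrt2}-\frac{b^2}{8}+O(b^3).$$

This displays the frequency of order $b$ and the damping of order $b^2$. The centralized flow for the same program has no damping.

**Example 3.** Let $f_i=x$, $g_i=-x$ and $\bar z_i=2$ for every $i$. Every $z\ge0$ with $\sum_iz_i=n$ is a multiplier. If all agents start from the same state near $(0,1)$, the coupling vanishes and

$$\frac{dx_i}{d\tau}=z_i-1,\qquad\frac{dz_i}{d\tau}=-x_i .$$

The oscillation persists for every network and every gain. Some condition excluding redundant constraints is therefore necessary.

## VI. Conclusion

Under Assumptions 1–3, the plain distributed primal–dual flow solves each problem on each network, for almost every scale of the gain, exactly when $\int b^2=\infty$ and $\int b^3<\infty$. The first condition lets disagreement damp the oscillations. The second makes resonance with the graph exceptional, and the intermediate integrals $\int b^{2+d}$ determine how exceptional it is.

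When the optimum is not unique, we have proved convergence to the optimal set only. Convergence to a single point in that case, networks that depend on the agents' states, and discrete-time versions are not treated here.

## References

[1] K. Lu, G. Jing and L. Wang, "Distributed algorithms for solving convex inequalities," arXiv:1609.03161.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[3] A. Nedić, A. Ozdaglar and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[5] A. Cherukuri, B. Gharesifard and J. Cortés, "Saddle-point dynamics: conditions for asymptotic stability of saddle points," arXiv:1510.02145.

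[6] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, arXiv:1707.07349 and arXiv:1707.07351.

[7] A. Hauswirth, L. Ortmann, S. Bolognani and F. Dörfler, "Limit behavior and the role of augmentation in projected saddle flows for convex optimization," arXiv:2010.09496.

[8] P. You, Y. Liu and E. Mallada, "A function-centric analysis of saddle flow dynamics: stability and algorithm design," arXiv:2409.05290.

[9] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. Allerton Conference*, 2010.

[10] D. Mateos-Núñez and J. Cortés, "Distributed saddle-point subgradient algorithms with Laplacian averaging," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[11] P. Xie, K. You, R. Tempo, S. Song and C. Wu, "Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs," arXiv:1612.09029.

[12] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, 1973.

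[13] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[14] V. Beresnevich and S. Velani, "A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures," *Ann. of Math.*, vol. 164, 2006.

[15] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] F. E. Browder and W. V. Petryshyn, "The solution by iteration of nonlinear functional equations in Banach spaces," *Bull. Amer. Math. Soc.*, vol. 72, 1966.
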